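# Depth vs width in hierarchical function composition: the sharp trade-off at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $d$ variables composed of bivariate functions along a binary tree is computed by one tree of depth $\log_2 d$. We determine how wide a network must be when it has fewer layers. Consider trees of non-expansive nodes on the unit ball, and networks with $p<\log_2 d$ layers of arbitrary bivariate nodes on top of arbitrary ridge units. The width needed for uniform accuracy $\epsilon\le d^{-1/2}$ is $(\epsilon\sqrt d)^{-(d-2^p)}$, up to a factor $C^{\pm d}$ with $C$ an absolute constant. Weights and nonlinearities are unrestricted. In particular, an explicit tree with $r$ ramp units per node needs $(cr)^{d-1}$ units in a shallow network. Poggio, Anselmi and Rosasco had proposed the bound $(r/\sqrt{d-1})^{d-1}$. The VC-dimension obeys the same lower bound as the width at every depth below $\log_2 d$, and drops to $d/\epsilon^2$, up to logarithms, at full depth. We also obtain the sharp law for nodes of any finite smoothness and mean square error on the cube.

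## 1 Introduction

Poggio, Anselmi and Rosasco [1] compare two ways of approximating a compositional function: a network with one hidden layer, and a network that reproduces the whole tree of the function. We treat these as the two ends of a scale of depths and prove matching upper and lower bounds along the entire scale. Since the question concerns the curse of dimensionality, all constants are kept independent of the dimension.

## 2 Summary of argument

Theorem 5 of [1] asserts that a shallow network needs
$$r_{\rm shallow}\ \ge\ \big(r/\sqrt{d-1}\big)^{d-1}\tag{1}$$
units to match a binary tree with $r$ units per node. The argument there compares two upper bounds on the error, so it does not prove a lower bound. Nor can (1) hold for every compositional function, since linear functions are compositional. The VC-dimensions in that theorem are also upper bounds. We prove a stronger worst-case statement in the following steps.

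- A network with $p$ layers of bivariate nodes is a sum of terms that each depend on at most $k=2^p$ linear forms of the input. We allow these terms to be arbitrary functions of $k$ linear forms.

- A sum of far fewer than $C^{-d}N^{d-k}$ such terms is almost orthogonal on the cube to the chirp $e^{iN|x|^2/2}$, however large the individual terms are (Proposition 1). This is the main technical result.

- It follows that an explicit tree with $r$ ramps per node needs $C^{-d}r^{d-k}$ terms (Theorem 1). For $k=1$ this replaces $\sqrt{d-1}$ in (1) by a constant.

- The bound is sharp. For every $d$, every $k<d$ and every $\epsilon\le s$, the width $W$ needed for the compositional class satisfies
$$\log W=(d-k)\log(s/\epsilon)+O(d),$$
where $s=d^{-1/2}$ on the ball and $s=1$ on the cube (Theorem 2, the main theorem). The same width suffices with no compositional assumption. Thus a network that is even one layer too short gains at most a factor $C^d$ from compositionality, at any accuracy.

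- The width bound gives a lower bound on the VC-dimension. At full depth the VC-dimension is nearly linear in $d$, and no model does substantially better (Theorem 3).

- For smoothness $m$ and mean square error on the cube, the law becomes $\log W=\frac{d-k}{m}\log\frac1\epsilon+O_m(d)$ (Theorem 4).

## 3 Previous work

Upper bounds for networks that match the tree were developed by Mhaskar and Poggio [2]. Lower bounds come from two lines of work.

The first fixes the dimension. Maiorov [3] found the rate $n^{-m/(d-1)}$ for approximating Sobolev classes by $n$ ridge functions. Geuchen, Salanevich, Schavemaker and Voigtlaender [4] found the rate $n^{-m/(d-k)}$ for functions of $k$ linear forms. Their hard functions come from counting arguments and are not compositional. For $k=1$, radial functions are known to be as hard as general ones, by work of Oskolkov [5] in the plane and of Konovalov, Leviatan and Maiorov [6] in higher dimensions. The constants in these rates depend on $d$.

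The second line lets $d$ grow. Exponential separations between one and two hidden layers were proved under heavy-tailed distributions [7, 9], and under restrictions on the weights [8, 10]. Safran [11] separates all adjacent depths of fully connected ramp networks, using inputs of exponential magnitude. His model is not comparable with the networks of bounded fan-in studied here.

The closest work is that of Zhu and Ren [12]. They prove a lower bound $e^{cd}$, at fixed accuracy, against sums of arbitrary ridge functions on a cube. Their proof attaches to a network a matrix of order $2^{\lfloor d/2\rfloor}$, to which each unit contributes rank at most one, so it gives no information beyond $2^{d/2}$ units. They also determine, up to a constant factor, the logarithm of the ramp width needed for general Lipschitz functions under product distributions. That lower bound is again by counting.

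Our results determine the logarithm of the width up to an additive $O(d)$. They hold for explicit compositional targets, and for all $d$, $k$ and $\epsilon\le s$ at once. In particular, they give the exponent of [4] with a compositional hard function and with controlled constants.

Several ingredients are borrowed. Bounding a correlation by a rank and a Frobenius norm, in a tensor product, is the idea of the test in [12]. It is related to the method of partial derivatives [13]. Oscillating quadratic targets appear in [8], parity targets go back to [14], and plateau functions with a Fourier expansion are used in [12]. Lemma 1 is from [4], and the cutoff functions in Lemma 4 are those of Ehrenpreis (see [15]). The new step is the decomposition in Lemma 4. It extracts a full factor $N$ from each coordinate, up to the boundary of the cube, at a constant cost per coordinate.

## 4 Network components

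Throughout, $d=2^l\ge4$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Domains.** Let $Q=[0,1]^d$ and let $B^d$ be the Euclidean unit ball. The domain $\Omega$ is either $B^d$, with $s=d^{-1/2}$, or $Q$, with $s=1$. In both cases
$$sQ\subset\Omega\subset s\sqrt d\,B^d.\tag{2}$$

**Targets.** A *tree function* is a composition of $d-1$ bivariate nodes along the complete binary tree, such as $h_2(h_{11}(x_1,x_2),h_{12}(x_3,x_4))$. The class $\mathcal T$ consists of the tree functions whose nodes $h:[-1,1]^2\to[-1,1]$ are *non-expansive*:
$$|h(u)-h(v)|\le|u-v|_\infty .$$
This property is preserved by composition. Every $f\in\mathcal T$ therefore has $|f|\le1$ and $\sum_j|\partial_jf|\le1$ almost everywhere, and satisfies the hypothesis $\|f\|_{1,\infty}\le1$ of [1].

**Ramps.** A ramp unit computes $(\langle w,u\rangle+b)_+$. A node *has $r$ ramps* if it is a linear combination of at most $r$ such units.

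**Networks of depth $p$.** Layer $0$ contains any number of ridge units $h(\langle w,x\rangle)$, each with its own continuous $h$. Each node in layers $1,\dots,p$ is an arbitrary continuous function of two outputs of earlier layers. The output is a linear combination of $n$ nodes or units, and $n$ is the *width*.

Depth $0$ is the shallow network of [1]. Every $f\in\mathcal T$ is a network of depth $l$ and width $1$. A lower bound on the width is also a lower bound on the total number of nodes and units.

**Sums of functions of $k$ linear forms.** For $1\le k<d$ and $n\ge1$, let $\mathcal R_{n,k}$ be the set of functions
$$g(x)=\sum_{i=1}^n g_i(A_ix),\qquad A_i\in\mathbb R^{k\times d},\tag{3}$$
where each $g_i:\mathbb R^k\to\mathbb R$ is Borel and locally bounded. A node in layer $j$ depends on at most $2^j$ linear forms. Hence a network of depth $p<l$ and width $n$ belongs to $\mathcal R_{n,2^p}$.

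We write $W_k(\epsilon)$ for the least $n$ such that every $f\in\mathcal T$ is within $\epsilon$ of some $g\in\mathcal R_{n,k}$, uniformly on $\Omega$.

## 5 Why the whole hierarchy is needed

### 5.1 Width can replace depth, at a price

The upper bound goes through polynomials.

**Lemma 1** (see [4]). *Every polynomial of total degree at most $D$ belongs to $\mathcal R_{n,k}$, with polynomial $g_i$, for some $n\le e^d(1+D/d)^{d-k}$.*

*Proof.* We may take $D$ to be an integer. Write $x=(y,z)$ with $y\in\mathbb R^{d-k+1}$ and $z\in\mathbb R^{k-1}$. The forms of degree $D$ in $y$ have a basis $\langle w_i,y\rangle^D$, with $1\le i\le n=\binom{D+d-k}{d-k}$. By differentiation, the powers $\langle w_i,y\rangle^j$ span the forms of degree $j$ for every $j\le D$. So each monomial of degree at most $D$ is a sum over $i$ of polynomials in the $k$ linear forms $(\langle w_i,y\rangle,z)$. Finally,
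$$n\le \frac{(D+d)^{d-k}}{(d-k)!}\le e^d(1+D/d)^{d-k}.\qquad\square$$

The following form of Jackson's theorem is proved in the Appendix.

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R$ satisfy $|F(x)-F(y)|\le|x-y|_\infty$, and let $0<\delta\le1$. Some polynomial of total degree at most $8\pi e\,d/\delta$ is within $4\delta$ of $F$ on $\sqrt d\,B^d$.*

Let $f\in\mathcal T$ and $0<\epsilon\le s$. Extend $f$ to $\mathbb R^d$ by clipping each coordinate to $[-1,1]$, and apply Lemma 2 to $F(x)=f(sx)/s$ with $\delta=\epsilon/(4s)$. By (2) and Lemma 1,
$$W_k(\epsilon)\le e^d(1+32\pi e\,s/\epsilon)^{d-k}\le C^d(s/\epsilon)^{d-k}.\tag{4}$$
Only the non-expansiveness of $f$ was used.

For $k=2^p$, the bound (4) is attained by networks of depth $p$. This is immediate for $p=0$. For $p\ge1$ we use Kolmogorov's theorem [16]: a continuous function on a compact box in $\mathbb R^k$ can be written as
$$\sum_{q=0}^{2k}\Psi_q\Big(\sum_{j=1}^k\psi_{qj}(y_j)\Big)$$
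with continuous univariate functions. Apply it to each $g_i$. Every resulting summand is a tree of depth $p$, with ridge units at the leaves, additions inside, and $\Psi_q(u+v)$ at the root. The width grows by the factor $2k+1$, which is absorbed in $C^d$.

### 5.2 A short sum is almost orthogonal to a chirp

Fix an integer $N\ge1$. For a polynomial $P$, let $P(\partial)$ be the corresponding differential operator. Let $\|M\|_F$ be the Frobenius norm of a matrix. Test functions may be complex valued.

**Definition 1.** *A function $\psi$ on $(0,1)$ is an* atom of size $\sigma$ and multiplicity $J$ *if there are $J$ polynomials $P_a$ of degree less than $N$, and $J$ functions $\kappa_b\in C_c^\infty(0,1)$, such that the linear map*
$$\Phi(M)=\sum_{a,b}M_{ab}\,P_a(\partial)\kappa_b,\qquad M\in\mathbb C^{J\times J},$$
*satisfies $\Phi(I)=\psi$ and $\|\Phi(M)\|_2\le\sigma J^{-1/2}\|M\|_F$ for all $M$.*

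An atom has $\|\psi\|_2\le\sigma$. Any $\psi\in C_c^\infty(0,1)$ is an atom of size $\|\psi\|_2$ and multiplicity $1$. Atoms of large multiplicity are useful for the following reason.

**Lemma 3.** *Let $\psi_1,\dots,\psi_d$ be atoms with sizes $\sigma_j$ and multiplicities $J_j$. Put $\rho=n\,e^dN^k$. Then every $g\in\mathcal R_{n,k}$ satisfies*
$$\Big|\int_Q g(x)\prod_j\psi_j(x_j)\,dx\Big|\le\|g\|_{L_2(Q)}\ \min\Big\{1,\frac{\rho}{\prod_jJ_j}\Big\}^{1/2}\ \prod_j\sigma_j .$$

*Proof.* Let $J=\prod_jJ_j$ and $\sigma=\prod_j\sigma_j$. For multi-indices $a,b$ put
$$P_a(\xi)=\prod_jP_{j,a_j}(\xi_j),\qquad \kappa_b(x)=\prod_j\kappa_{j,b_j}(x_j).$$
The map $\Phi(M)=\sum_{a,b} M_{ab}P_a(\partial)\kappa_b$ on $J\times J$ matrices is the Hilbert space tensor product of the $d$ maps of Definition 1. Its norm is therefore at most $\sigma J^{-1/2}$, and $\Phi(I)=\prod_j\psi_j(x_j)$.

Let $V_i$ be the row space of the matrix $A_i$ in (3). A polynomial $P$ that vanishes on $V_i$ has the form $\sum_\nu\langle v_\nu,\xi\rangle R_\nu(\xi)$, where the $v_\nu$ are a basis of $\ker A_i$. If $\kappa$ is smooth and supported inside $Q$, then $P(\partial)\kappa$ is a sum of derivatives of such functions in the directions $v_\nu$. The function $g_i(A_ix)$ is constant in these directions, so Fubini's theorem gives
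$$\int_Q g_i(A_ix)\,P(\partial)\kappa(x)\,dx=0.\tag{5}$$

Let $E\subset\mathbb C^J$ be the space of vectors $z$ for which $\sum_az_aP_a$ vanishes on every $V_i$. The $P_a$ have total degree at most $d(N-1)$. Their restrictions to one $V_i$ thus span a space of dimension at most
$$\binom{d(N-1)+k}{k}\le\frac{(dN)^k}{k!}\le e^dN^k .$$
Hence the orthogonal projection $\Pi$ onto $E^\perp$ has rank at most $\min\{J,\rho\}$.

Every column of $I-\Pi$ lies in $E$, so (5) gives $\int_Q g\,\Phi(I-\Pi)=0$. Therefore
$$\Big|\int_Q g\,\Phi(I)\Big|=\Big|\int_Q g\,\Phi(\Pi)\Big|\le\|g\|_{L_2(Q)}\,\sigma J^{-1/2}\sqrt{\operatorname{rank}\Pi}.\qquad\square$$

Next we decompose a chirp into atoms whose multiplicity is, on average, of order $N$. The idea is that small translates of a chirp are almost orthogonal, and that a small translation is almost a differential operator of degree less than $N$.

**Lemma 4.** *Let $\lambda$ be real with $|\lambda|\ge N$. Then $\varphi(x)=e^{i\lambda x^2/2}$ is the sum in $L_2(0,1)$ of a series of atoms whose sizes and multiplicities satisfy*
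$$\sum_\nu\sigma_\nu\le C,\qquad\sum_\nu\sigma_\nu J_\nu^{-1/8}\le CN^{-1/8}.$$

*Proof.* By conjugation we may assume $\lambda\ge N$.

*Step 1: cutoffs.* Fix a smooth probability density $\beta$ supported in $[-1,1]$. Let $\omega$ be the convolution of $\beta$ with $N$ copies of $N\beta(N\,\cdot)$. It is supported in $[-2,2]$. Placing derivatives on distinct copies gives $\|\omega^{(j)}\|_1\le(N\|\beta'\|_1)^j$ for $j\le N$. Placing them all on $\beta$ gives $\|\omega^{(j)}\|_1\le C$ for $j\le2$.

Let $H=\mathbf 1_{[0,\infty)}*\omega$. For integers $t\ge2$ put $\tau=2^{-t}$ and
$$X_t(x)=H(4x/\tau-6)+H(4(1-x)/\tau-6)-1.$$
Then $0\le X_t\le1$, $X_t=0$ outside $[\tau,1-\tau]$, and $X_t=1$ on $[2\tau,1-2\tau]$. Set $X_1=0$ and $\chi_t=X_t-X_{t-1}$, so that $\varphi=\sum_{t\ge2}\chi_t\varphi$ in $L_2(0,1)$. The support of $\chi_t$ lies in $[\tau,1-\tau]$ and has measure at most $6\tau$. Moreover,
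$$\|\chi_t^{(j)}\|_\infty\le(CN/\tau)^j\quad(0\le j\le N),\qquad\|\chi_t^{(j)}\|_\infty\le C\tau^{-j}\quad(0\le j\le2).\tag{6}$$
In Steps 2 to 4 we fix $t$ and write $u=\chi_t\varphi$. Norms are taken on $\mathbb R$.

*Step 2: translations as differential operators.* Let $x\in[0,1]$ and $1\le j\le N$. On the complex circle of radius $j/\lambda\le1$ about $x$ we have $|\varphi|\le e^{2j}$. Cauchy's estimate gives $|\varphi^{(j)}(x)|\le(e^2\lambda)^j$. By (6) and Leibniz's rule, $\|u^{(N)}\|_\infty\le(B\lambda/\tau)^N$ for an absolute constant $B\ge1$.

Put $c_0=1/(4eB)$. For $|v|\le c_0N\tau/\lambda$ and all real $x$, Taylor's formula gives
$$\Big|u(x+v)-\sum_{j<N}\frac{v^j}{j!}u^{(j)}(x)\Big|\le\Big(\frac{eB\lambda|v|}{N\tau}\Big)^N\le4^{-N}.\tag{7}$$

*Step 3: almost orthogonality.* For $a\in\mathbb Z$ put $v_a=a/(\lambda\tau)$ and $u_a=u(\cdot+v_a)$. Then
$$|\langle u_a,u_b\rangle|=\Big|\int\chi_t(x+v_a)\,\chi_t(x+v_b)\,e^{i(a-b)x/\tau}dx\Big|\le\frac{C\tau}{1+(a-b)^2}.$$
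For $a\ne b$ this follows from two integrations by parts and (6). The rows of the Gram matrix thus have absolute sums at most $C\tau$, so
$$\Big\|\sum_az_au_a\Big\|_2^2\le C\tau\sum_a|z_a|^2.\tag{8}$$

*Step 4: the atoms.* Let $J=\lceil c_0N\tau^2\rceil\le N$. For $0\le a,b<J$ define
$$P_a(\xi)=\sum_{j<N}\frac{(v_a\xi)^j}{j!},\qquad\kappa_b(x)=\frac1J\,u(x-v_b).$$
For these indices $0\le v_a\le c_0N\tau/\lambda<\tau$. Hence $\kappa_b\in C_c^\infty(0,1)$, and (7) gives
$$J\,P_a(\partial)\kappa_b=u_{a-b}+e_{ab},\qquad\|e_{ab}\|_2\le\sqrt{12\tau}\;4^{-N}.$$
Here we used that $e_{ab}$ is supported in two translates of the support of $\chi_t$.

Given a matrix $M$, put $z_\nu=\sum_{a-b=\nu}M_{ab}$. By Cauchy–Schwarz, $\sum_\nu|z_\nu|^2\le J\|M\|_F^2$ and $\sum_{a,b}|M_{ab}|\le J\|M\|_F$. Using (8) and $4^{-N}\le J^{-1/2}$, we obtain
$$\|\Phi(M)\|_2\le\big(C\sqrt{\tau/J}+\sqrt{12\tau}\,4^{-N}\big)\|M\|_F\le C\sqrt{\tau/J}\,\|M\|_F.$$
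So $\Phi(I)$ is an atom of size $C\sqrt\tau$ and multiplicity $J\ge c_0N\tau^2$. The remainder $u-\Phi(I)=-J^{-1}\sum_ae_{aa}$ belongs to $C_c^\infty(0,1)$. It is an atom of multiplicity $1$ and size at most $\sqrt{12\tau}\,4^{-N}$.

*Step 5: summation.* The two atoms at scale $\tau$ contribute at most $C\tau^{1/2}$ to the first sum in the statement. To the second they contribute at most
$$C\tau^{1/2}(N\tau^2)^{-1/8}+C\tau^{1/2}4^{-N}\le C\tau^{1/4}N^{-1/8}.$$
Both bounds are summable over $\tau=2^{-t}$. $\square$

Now apply Lemma 4 in each coordinate, with frequencies $\lambda_1,\dots,\lambda_d$, and multiply the $d$ series. The product converges absolutely in $L_2(Q)$. Apply Lemma 3 to each of its terms, using $\min\{1,z\}^{1/2}\le z^{1/8}$. The sum of the resulting bounds factors over the coordinates and is at most
$$\|g\|_{L_2(Q)}\,\rho^{1/8}\,(CN^{-1/8})^d.$$
Substituting $\rho=ne^dN^k$ proves the following.

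**Proposition 1.** *Let $N\ge1$ be an integer, and let $\lambda_1,\dots,\lambda_d$ be real with $|\lambda_j|\ge N$. Every $g\in\mathcal R_{n,k}$ satisfies*
$$\Big|\int_Qg(x)\exp\Big(\frac i2\sum_j\lambda_jx_j^2\Big)dx\Big|\le\Big(\frac{C^d\,n}{N^{d-k}}\Big)^{1/8}\|g\|_{L_2(Q)}.$$

Only the norm of the whole sum appears on the right. This is why no restriction on the weights will be needed.

### 5.3 A small tree of ramps needs an exponentially wide network at every smaller depth

We build a tree that computes the parity of $d$ bits, each bit being the sign of a chirp. Let $r\ge16$ be an integer, and put
$$N=r-8,\qquad\eta=\frac1{2N},\qquad\theta(x)=\frac{Nx^2}2 .$$
Let $Z$ be the set of zeros of $\sin\theta$ in $[0,1]$, so that $|Z|\le N/(2\pi)+1$. On $[0,1]$ define
$$y(x)=\operatorname{sgn}(\sin\theta(x))\,\min\{\eta,\operatorname{dist}(x,Z)\},$$
and extend $y$ continuously by constants outside $[0,1]$.

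The function $y$ is piecewise linear and $1$-Lipschitz, and it vanishes for $x\le0$. Apart from $0$ and $1$, it has at most two breakpoints in each interval into which $Z$ cuts $[0,1]$. It is therefore a linear combination of at most $2|Z|+2\le N/\pi+4$ ramps. Since $|\theta'|\le N$ on $[0,1]$,
$$y=\eta\operatorname{sgn}(\sin\theta)\quad\text{on}\quad G=\{x\in[0,1]:|\sin\theta(x)|\ge1/2\}.$$

Let $\Lambda$ equal $\eta/4$ at $0$ and $\pm\eta$, and $-\eta/4$ at $\pm\eta/2$. Let it be linear between consecutive ones of these points and constant outside $[-\eta,\eta]$. It is $1$-Lipschitz. Let $f$ be the tree function with the following nodes.

- At the first level: $\frac12\big(y(u)+y(v)\big)$.
- At the second level: $\Lambda\big(\frac{u+v}2\big)$.
- At all higher levels: $\frac12\big(|u+v|-|u-v|\big)=\operatorname{sgn}(uv)\min\{|u|,|v|\}$.

These nodes are non-expansive on $\mathbb R^2$, and they have $N+8=r$, $6$ and $4$ ramps respectively. On $G^d$, a second-level node outputs $\eta/4$ times the product of its four signs. Hence
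$$|f|\le\frac\eta4\ \text{ everywhere},\qquad f(x)=\frac\eta4\prod_j\operatorname{sgn}(\sin\theta(x_j))\ \text{ on }G^d.\tag{9}$$

As a test function we take
$$\psi(x)=\prod_j\zeta(\theta(x_j)),\qquad\zeta(t)=\operatorname{sgn}(\sin t)\,\big(|\sin t|-\tfrac12\big)_+ .$$
By (9), $f\psi=\frac\eta4|\psi|$ on $Q$. Since $N\ge8$,
$$\int_0^1|\zeta(\theta(x))|\,dx\ge \frac1N\int_0^{N/2}|\zeta(t)|\,dt\ge c,$$
so $\|\psi\|_{L_1(Q)}\ge c^d$.

The function $\zeta$ is odd, $2\pi$-periodic and Lipschitz. Its Fourier series therefore has no constant term and converges absolutely. Consequently $\psi$ is a combination of chirps with frequencies $\lambda_j\in N\mathbb Z\setminus\{0\}$, whose coefficients have absolute sum at most $C^d$.

Suppose that $g\in\mathcal R_{n,k}$ and $|f-g|\le\eta/8$ on $Q$. Then $\|g\|_{L_2(Q)}\le3\eta/8$, and Proposition 1 gives
$$\frac\eta8\,c^d\ \le\ \int_Qg\psi\ \le\ C^d\Big(\frac{C^dn}{N^{d-k}}\Big)^{1/8}\frac{3\eta}8 .$$
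Thus $n\ge C^{-d}N^{d-k}$, where $N\ge r/2$.

To pass to $\Omega$, put $f_r(x)=sf(x/s)$. Its nodes are $s\,h(\cdot/s)$. They are non-expansive, map $[-1,1]^2$ into $[-1,1]$, and have the same numbers of ramps. Since $sQ\subset\Omega$, we have proved the following.

**Theorem 1.** *For every integer $r\ge16$, the function $f_r\in\mathcal T$ is computed exactly by a binary tree with $r$ ramps per node, and $\sup_\Omega|f_r|=s/(8(r-8))$. If $1\le k<d$ and $g\in\mathcal R_{n,k}$ satisfies $\sup_\Omega|f_r-g|\le\frac12\sup_\Omega|f_r|$, then*
$$n\ge C^{-d}\,r^{d-k}.$$
*In particular, a shallow network with any nonlinearities and any weights needs at least $(cr)^{d-1}$ units.*

Now fix an accuracy $\epsilon\le s/128$, and choose $N=\lfloor s/(16\epsilon)\rfloor\ge8$ and $r=N+8$. Then $\epsilon\le\frac12\sup_\Omega|f_r|$ and $r\ge s/(16\epsilon)$. Theorem 1 gives $W_k(\epsilon)\ge C^{-d}(s/\epsilon)^{d-k}$. For $s/128<\epsilon\le s$ the same inequality holds because $W_k\ge1$. Together with Section 5.1, this proves the main result.

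**Theorem 2 (Depth-width trade-off).** *There is an absolute constant $C$ such that, for all $d=2^l\ge4$, all $1\le k<d$ and all $0<\epsilon\le s$,*
$$C^{-d}\Big(\frac s\epsilon\Big)^{d-k}\ \le\ W_k(\epsilon)\ \le\ C^{d}\Big(\frac s\epsilon\Big)^{d-k}.$$
*Here $s=d^{-1/2}$ on $B^d$ and $s=1$ on $Q$. For $0\le p<l$, the least width with which networks of depth $p$ approximate every $f\in\mathcal T$ within $\epsilon$ obeys the same bounds with $k=2^p$. At depth $l$, width $1$ suffices.*

**Remarks**

- The bound (1) is informative only when $r>\sqrt{d-1}$. Theorem 1 is exponential in $d$ already for a large constant $r$, that is, for a tree with $O(d)$ ramps in all. The nodes of each level share their weights.

- Removing only the top layer raises the width from $1$ to $C^{\pm d}(s/\epsilon)^{d/2}$.

- On the cube, there is an absolute $\epsilon>0$ for which $W_k(\epsilon)\ge2^d$ whenever $k\le0.99d$.

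### 5.4 The VC-dimension drops only at full depth

For a family $\mathcal H$ of real functions, let $VC(\mathcal H)$ be the VC-dimension of the sets $\{x\in\Omega:g(x)>0\}$, $g\in\mathcal H$. Call $\mathcal H$ *$\epsilon$-accurate* if every $f\in\mathcal T$ is uniformly within $\epsilon$ of a member of $\mathcal H$. Say that a family of sums (3) has *free output weights* if, with each sum, it contains every linear combination of its terms. This holds for any architecture whose linear output layer is unconstrained. In this subsection $0<\epsilon\le s/8$.

*Arbitrary families.* Consider the points whose coordinates vanish except for one pair $(x_{2j-1},x_{2j})$, which is a nonzero point of the grid $(4\epsilon\mathbb Z)^2\cap[0,\frac12]^2$. They lie in $\Omega$, and there are at least $cd/\epsilon^2$ of them. Label them by $\pm2\epsilon$ in any way.

Let the $j$-th first-level node take the prescribed labels on its grid, and the value $-2\epsilon$ at the origin. These data are non-expansive, so they extend to a non-expansive node with values in $[-2\epsilon,2\epsilon]$. Let all other nodes be $\max\{u,v\}$. The resulting $f\in\mathcal T$ takes the prescribed labels. Every $\epsilon$-accurate family therefore shatters these points.

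*Sums of functions of $k$ linear forms.* Let $\mathcal H$ be $\epsilon$-accurate with free output weights, and let $g\in\mathcal H$. The terms of $g$ span a space of functions on $\Omega$ that is contained in $\mathcal H$. A space of dimension $n'$ shatters $n'$ points, so this space has dimension at most $VC(\mathcal H)$. Choosing a basis among the terms rewrites $g$ with at most $VC(\mathcal H)$ terms. Hence $W_k(\epsilon)\le VC(\mathcal H)$.

*Full depth.* Here we follow the node-by-node argument of [2]. Extend each node of $f\in\mathcal T$ to $[-2,2]^2$ by clipping its inputs. By the classical Jackson theorem in two variables, it is within $\epsilon/l$ of a polynomial of total degree $D=\lceil Cl/\epsilon\rceil$. Replace every node by its polynomial. By non-expansiveness and induction, the error at level $j$ is at most $j\epsilon/l$, and all arguments stay in $[-2,2]^2$. As in Lemma 1, each new node is a sum of $D+1$ ridge units.

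The family of all such polynomial trees has $n_0\le d(D+1)^2$ coefficients. For fixed $x$, its output is a polynomial of degree at most $\Delta=(D+1)^l$ in these coefficients. A family with these two properties has VC-dimension at most $2n_0\log_2(12\Delta)$ [17, Theorem 8.3].

These three arguments and Theorem 2 give the following.

**Theorem 3.** *Let $0<\epsilon\le s/8$.*

1. *Every $\epsilon$-accurate family of networks of depth $p<l$ with free output weights has VC-dimension at least $C^{-d}(s/\epsilon)^{d-2^p}$.*
2. *There is an $\epsilon$-accurate family of binary tree networks of depth $l$ with VC-dimension at most $C\,d\,\epsilon^{-2}\,l^3\log(l/\epsilon)$.*
3. *Every $\epsilon$-accurate family, of any kind, has VC-dimension at least $c\,d\,\epsilon^{-2}$.*

## 6 Depth vs width for smooth nodes and mean square error

The target of Theorem 1 has corners, and its error is measured in the worst case over inputs. The trade-off depends on neither feature.

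Fix an integer $m\ge1$. Let $\mathcal S_m$ be the set of functions on $Q$ whose weak partial derivatives of orders $0,\dots,m$ are bounded by $1$. Let $\mathcal T_m$ consist of the tree functions in $\mathcal S_m$ whose nodes belong to $C^m(\mathbb R^2)$ and have all partial derivatives of orders $1,\dots,m$ bounded by $1$. As in [1], the bound on values is imposed on the function and not on its nodes. All norms in this section are those of $L_2(Q)$.

*Lower bound.* Fix $q\in C_c^\infty(\mathbb R)$ equal to $x^2/2$ on $[0,1]$. Choose $b\in(0,1]$, depending only on $m$, so that the derivatives of $bq$ of orders $1,\dots,m$ are bounded by $1$. Take the nodes $bq(u)+bq(v)$ at the first level, $u+v$ at the intermediate levels, and $\gamma N^{-m}\cos(N(u+v)/b-\alpha)$ at the root. On $Q$ this tree computes
$$f=\gamma N^{-m}U,\qquad U(x)=\cos(N|x|^2/2-\alpha).$$

A partial derivative of $\prod_je^{iNx_j^2/2}$ of order at most $m$ affects at most $m$ factors. It is therefore bounded on $Q$ by $C_mN^m$, whatever $d$ is. Hence $f\in\mathcal T_m$ for some $\gamma>0$ depending only on $m$. Choose $\alpha\in\{0,\pi/2\}$ so that $\|U\|\ge2^{-1/2}$.

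Suppose that $g\in\mathcal R_{n,k}$ and $\|U-g\|\le1/4$. Then $\|g\|\ge0.45$, and
$$\Big|\int_Qg\,e^{iN|x|^2/2}dx\Big|\ge\langle U,g\rangle\ge\|g\|^2-\tfrac14\|g\|\ge\tfrac15\|g\|.$$
Proposition 1 gives $n\ge C^{-d}N^{d-k}$.

For accuracy $\epsilon\le\gamma/4$, take $N=\lfloor(\gamma/(4\epsilon))^{1/m}\rfloor$. Approximating $f$ within $\epsilon$ then requires $n\ge C_m^{-d}\epsilon^{-(d-k)/m}$. For $\gamma/4<\epsilon\le1$ this inequality follows from $n\ge1$.

*Upper bound.* If $u\in W^m_\infty(0,1)$ has coefficients $a_\nu$ in the orthonormal Legendre basis, the classical orthogonality of the derivatives of these polynomials gives
$$\sum_{\nu\ge m}\frac{(\nu+m)!}{(\nu-m)!}\,a_\nu^2\le\int_0^1(x(1-x))^m\,|u^{(m)}(x)|^2dx .$$
Expand $f\in\mathcal S_m$ in the product Legendre basis, with coefficients $a_\nu$, $\nu\in\mathbb N_0^d$. The inequality in coordinate $j$ gives $\sum_\nu(\nu_j-m)_+^{2m}a_\nu^2\le1$. Averaging over $j$ and using convexity,
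$$\sum_\nu\big(|\nu|_1/d-m\big)_+^{2m}\,a_\nu^2\le1.$$
Truncation at total degree $d(m+\epsilon^{-1/m})$ therefore has error at most $\epsilon$. By Lemma 1, the truncation is a sum of at most $e^d(1+m+\epsilon^{-1/m})^{d-k}$ terms. For $k=2^p$ it is converted into a network of depth $p$ as in Section 5.1. We have proved the following.

**Theorem 4.** *For each $m\ge1$ there is a constant $C_m$, depending only on $m$, with the following property. For all $d=2^l\ge4$, $1\le k<d$ and $0<\epsilon\le1$, the least $n$ for which $\mathcal R_{n,k}$ approximates every function of $\mathcal T_m$ within $\epsilon$ in $L_2(Q)$ satisfies*
$$C_m^{-d}\,\epsilon^{-(d-k)/m}\ \le\ n\ \le\ C_m^{d}\,\epsilon^{-(d-k)/m}.$$
*The same bounds hold for the whole Sobolev ball $\mathcal S_m$. With $k=2^p$, they hold for the width of networks of depth $p<l$.*

## 7 Remarks on order, bottlenecks and open questions

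- The *order* of a node is its number of inputs, and [1] conjectures that order governs sample complexity. Our bounds give a precise statement in this direction. A network with $p$ layers of nodes of order $q$ above its ridge units belongs to $\mathcal R_{n,k}$ with $k=q^p$, provided $q^p<d$. Its width, and its VC-dimension if the output weights are free, must then be at least $C^{-d}(s/\epsilon)^{d-q^p}$ at accuracy $\epsilon\le s/8$.

- A fully connected network of any depth whose first hidden layer has at most $k$ neurons is a single term of (3). All our lower bounds on $n$ therefore apply to the number of members in a linear ensemble of such networks.

- The results give no lower bound for a network in which one nonlinear node depends on $d$ independent linear forms. In particular, they do not cover wide, fully connected networks with two hidden layers.

- The uniform lower bounds hold for every class containing $\mathcal T$, including that of [1]. The uniform upper bound uses non-expansiveness. When only the individual partial derivatives are bounded, our matching upper bound is the mean square one of Theorem 4.

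- At depths $0<p<l$ the upper bounds use the irregular nodes of Kolmogorov's theorem. They show that the lower bounds cannot be improved for unrestricted nodes. We do not know the optimal width at these depths for nodes of bounded size, or the best value of the constant $C$.

## Appendix: proof of Lemma 2

We first construct a probability density $K$ with $\int|y|_\infty K(y)\,dy\le3$ whose Fourier transform is supported in the ball of radius $4\pi\sqrt d$.

Let $a_0(y)=\prod_j\cos(\pi y_j/2)$ on $[-1,1]^d$, and $a_0=0$ elsewhere. Then $\|a_0\|_2=1$ and $\|\nabla a_0\|_2^2=\pi^2d/4$. Put $R=\pi\sqrt d$, and let $S$ be the Fourier multiplier with symbol
$$\mu(\xi)=\min\{1,(2-|\xi|/R)_+\}.$$
The function $a=Sa_0$ is real. By Plancherel's theorem and Markov's inequality, at most $1/4$ of the energy of $a_0$ lies at frequencies $|\xi|>R$. Hence $\|a\|_2^2\ge3/4$.

Fix a coordinate $j$. For compactly supported $u\in L_2$ we have
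$$y_jSu=S(y_ju)+S_ju,$$
where $S_j$ is the multiplier with symbol $i\partial_j\mu$. Its norm is at most $1/R$. For integers $\nu\ge0$ put
$$E_\nu=\big\|\mathbf 1_{\{|y_j|\ge2\}}\;y_j\,S(y_j^\nu a_0)\big\|_2 .$$
Since $\|y_j^\nu a_0\|_2\le1$, the identity above gives both
$$E_\nu\le1+\frac1R\qquad\text{and}\qquad E_\nu\le\frac12E_{\nu+1}+\frac1R.$$
Iterating yields $E_0\le2/R$.

Let $K=a^2/\|a\|_2^2$. Its Fourier transform is supported in $|\xi|\le4R$. From $|y|_\infty^2\le4+\sum_jy_j^2\mathbf 1_{\{|y_j|\ge2\}}$ we get
$$\int|y|_\infty^2K(y)\,dy\le4+\frac43\cdot\frac{4d}{R^2}<5 .$$
So $K$ has the required properties.

Now let $F$ be as in the lemma. Subtract $F(0)$ and truncate the values to $[-\sqrt d,\sqrt d]$. The truncation preserves non-expansiveness and has no effect on $\sqrt d\,B^d$. Put
$$F_\delta(x)=\int F(x-\delta y)K(y)\,dy .$$
Then $|F_\delta-F|\le3\delta$, $|F_\delta|\le\sqrt d$, and the spectrum of $F_\delta$ lies in $|\xi|\le4R/\delta$. By Bernstein's inequality, the $D$-th derivative of $F_\delta$ in any unit direction is bounded by $\sqrt d\,(4R/\delta)^D$.

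Take $D=\lceil8\pi e\,d/\delta\rceil$. On $\sqrt d\,B^d$, the Taylor polynomial of $F_\delta$ at $0$ of degree $D-1$ has error at most
$$\sqrt d\,\frac{(4\pi d/\delta)^D}{D!}\le\sqrt d\,\Big(\frac{4\pi e\,d}{\delta D}\Big)^D\le\sqrt d\;2^{-D}\le\delta .$$
This polynomial is therefore within $4\delta$ of $F$ on $\sqrt d\,B^d$. $\square$
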